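# A short proof of the convergence rate of smoothing splines under balanced adaptive basis sampling

Claude

*Autonomous unpublished manuscript*

## Summary

Adaptive basis sampling approximates a smoothing spline using basis functions drawn within slices of the response. Ma et al. (2015) showed that the approximation keeps the convergence rate of the full fit. We give a short, self-contained proof under their regularity conditions, for their whole range of smoothness and with their requirement on the number of basis functions. The proof compares the estimator with the spline that interpolates the true function at the sampled points, and needs only second moments and the inequalities of Cauchy–Schwarz and Markov. The original statement leaves open how the sample is allocated to the slices. We assume that no slice has a sampling fraction of smaller order than the overall one, which covers proportional allocation, and equal allocation to a bounded number of slices. An example shows that the conclusion is false if the allocation is unrestricted.

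*Some key words*: Interpolation; Nonparametric regression; Nyström method; Penalized least squares; Reproducing kernel Hilbert space; Stratified sampling.

## 1. Introduction

Suppose that we observe

$$y_i=\eta_0(x_i)+\epsilon_i\qquad(i=1,\ldots,n),$$

where the $x_i$ are a random sample from a density $f_X$ on $\mathcal X\subset\mathbb R^d$. The errors are independent and identically distributed, independent of the predictors, and have mean zero and variance $\sigma^2<\infty$. Given a quadratic roughness penalty $J$ and a nonrandom $\lambda>0$, a smoothing spline estimates $\eta_0$ by minimizing

$$\mathrm{PLS}(\eta)=\frac1n\sum_{i=1}^n\{y_i-\eta(x_i)\}^2+\lambda J(\eta).\tag{1}$$

The minimizer involves one basis function for each observation, so it is costly to compute when $n$ is large.

Gu & Kim (2002) and Kim & Gu (2004) kept only a uniform random sample of these functions. Their theory, set out in Gu (2013, Ch. 9), first obtains the rate of the full estimator through a linear approximation. It then projects that estimator onto the reduced space, and bounds the distances from the projection to the full and reduced estimators. Ma et al. (2015) extended the theory to sampling within slices of the response; their Theorem 3 is the result proved here. Ma et al. (2017) treated exponential families, and Meng et al. (2020, 2022) studied space-filling selection. For kernel ridge regression, Rudi et al. (2015) obtained optimal rates with uniform or leverage score sampling. They can use fewer basis functions, but assume a bounded kernel and Bernstein-type errors, and rely on operator inequalities and exponential concentration.

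In this paper we dispense with the full estimator, its linear approximation and its projection. Instead we compare the value of (1) at the reduced estimator with its value at the spline interpolating $\eta_0$ at the sampled points. A one-line argument bounds the interpolation error for all degrees of smoothness at once. A single second-moment lemma handles both the full sample and the subsample. Dependence on the responses needs no separate theory, because that lemma uses only the first two moments of the sampling weights. The restriction on the allocation that we need is stated in § 3·2, and § 5 shows that it cannot simply be dropped.

The individual devices have precedents. Comparing a minimizer with an approximant is the idea of Céa (1964), used for reduced kernel spaces by Della Vecchia et al. (2020) and Filipović & Tissot-Daguette (2026); Rudi et al. (2015) also project the true function. Our interpolation bound is a form of the doubling trick of Schaback (1999), extended to intermediate smoothness by Karvonen et al. (2025). The eigenfunction estimates, and the use of functions that vanish at the sampled points, come from Gu & Kim (2002) and Gu (2013). The weights are those of Horvitz & Thompson (1952). They appear in Meng et al. (2022) and, as we recall, for equal allocation in the supplement to Ma et al. (2015), which we have not consulted in preparing this paper. Our contribution is the short route through these devices.

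## 2. Smoothing splines on a reduced basis

We first fix notation. The function $\eta_0$ lies in a reproducing kernel Hilbert space $\mathcal H=\mathcal N_J\oplus\mathcal H_J$, where $\mathcal N_J$ is the finite-dimensional null space of $J$. On $\mathcal H_J$, the bilinear form $J(\cdot,\cdot)$ is the inner product and $R_J$ is the reproducing kernel. For selected points $x_1^*,\ldots,x_{n^*}^*$, the effective model space is

$$\mathcal H_E=\mathcal N_J\oplus\operatorname{span}\{R_J(x_j^*,\cdot):j=1,\ldots,n^*\},$$

and $\hat\eta_A$ denotes any minimizer of (1) over $\mathcal H_E$.

Define $\tilde\eta\in\mathcal H_E$ by keeping the $\mathcal N_J$ component of $\eta_0$ and projecting its $\mathcal H_J$ component orthogonally onto the span above. Then $h=\tilde\eta-\eta_0$ belongs to $\mathcal H_J$ and is orthogonal to every $R_J(x_j^*,\cdot)$. The reproducing property and $J(\tilde\eta,h)=0$ give

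$$h(x_j^*)=0\quad(j=1,\ldots,n^*),\qquad J(h)=-J(\eta_0,h).\tag{2}$$

Thus $\tilde\eta$ interpolates $\eta_0$ at the selected points.

## 3. Sampling of basis functions

### 3·1. *The adaptive scheme*

The scheme of Ma et al. (2015) runs as follows.

*Step* 1. Partition the response range into intervals $S_1,\ldots,S_K$, containing $|S_1|,\ldots,|S_K|$ observations. Discard empty intervals.

*Step* 2. Independently for each $k$, draw $n_k$ observations uniformly from those with $y_i\in S_k$.

*Step* 3. Use the $n^*=\sum_kn_k\leqslant n$ sampled predictor values to form $\mathcal H_E$.

The draws may be made with or without replacement. The number of slices, their endpoints and the $n_k$ may all depend on the data, which we denote by $\mathcal F$.

### 3·2. *Allocation and weights*

We measure the allocation by

$$q=n\min_k\frac{n_k}{|S_k|},$$

and call it *balanced* if $n^*=O_p(q)$. This resembles Condition 5 of Meng et al. (2022), which concerns bins of the predictors.

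Proportional allocation, $n_k=n^*|S_k|/n$, has $q=n^*$ and is balanced for any $K$. Equal allocation, $n_k=n^*/K$, has $q=nn^*/(K\max_k|S_k|)\geqslant n^*/K$. It is therefore balanced if $K$ is bounded, and also if $K$ grows with $\max_k|S_k|=O_p(n/K)$. Changing the $n_k$ by bounded factors, or taking the whole of a slice that is too small, preserves balance.

Fix a nonrandom $t\in(0,n]$. When $q\geqslant t$, give an observation in slice $k$ the weight $w_i=N_i|S_k|/n_k$, where $N_i$ is the number of times it is drawn. When $q<t$, set every $w_i=1$. Then

$$E(w_i\mid\mathcal F)=1,\qquad E(w_i^2\mid\mathcal F)\leqslant 2n/t,\qquad E(w_iw_j\mid\mathcal F)\leqslant1\quad(i\neq j).\tag{3}$$

To check this, note first that unit weights satisfy (3). When $q\geqslant t$, the weights have conditional mean one and are conditionally independent across slices. Within slice $k$, the second and mixed moments are

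$$\frac{|S_k|}{n_k},\quad\frac{1-1/n_k}{1-1/|S_k|}\quad\text{(without replacement)},\qquad\frac{|S_k|}{n_k}+1-\frac1{n_k},\quad1-\frac1{n_k}\quad\text{(with replacement)}.$$

Now use $|S_k|/n_k\leqslant n/t$, together with $n_k\leqslant|S_k|$ in the first case.

## 4. Convergence rates

### 4·1. *Regularity conditions*

Let $V(f,g)=\int_{\mathcal X}fg\,f_X\,\mathrm dx$ and $V(g)=V(g,g)$. We adopt the three conditions of Ma et al. (2015).

*Condition* 1. Complete continuity of $V$ with respect to $J$ holds.

As in their paper, this condition enters only through the expansion that it provides (Weinberger, 1974, Theorem 3.1; Gu, 2013, § 9.1). There are $\phi_\nu\in\mathcal H$ and $0\leqslant\rho_\nu\uparrow\infty$ with $V(\phi_\nu,\phi_\mu)=\delta_{\nu\mu}$ and $J(\phi_\nu,\phi_\mu)=\rho_\nu\delta_{\nu\mu}$. Every $g\in\mathcal H$ equals $\sum_\nu V(g,\phi_\nu)\phi_\nu$, the series converging in $V+J$ and pointwise.

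*Condition* 2. There are $r>1$ and $\beta>0$ such that $\rho_\nu>\beta\nu^r$ for all $\nu$ beyond some $\nu_0$.

*Condition* 3. The quantity $C=\sup_{\nu,\mu}\operatorname{var}\{\phi_\nu(x_1)\phi_\mu(x_1)\}$ is finite.

Write $\|g\|^2=(V+\lambda J)(g)$. The functions $\psi_\nu=(1+\lambda\rho_\nu)^{-1/2}\phi_\nu$ form an orthonormal basis for this norm. By Condition 2, as $\lambda\to0$,

$$D=\sum_\nu\frac1{1+\lambda\rho_\nu}\leqslant\nu_0+\int_0^\infty\frac{\mathrm du}{1+\lambda\beta u^r}=O(\lambda^{-1/r}).\tag{4}$$

The smoothness of $\eta_0$ is measured by

$$B^2=\sum_\nu\rho_\nu^pV(\eta_0,\phi_\nu)^2,\qquad p\in[1,2].$$

### 4·2. *Main results*

We state two lemmas and then the error bounds. Their proofs are in the Appendix. The first lemma compares a weighted sample norm with $V$.

**Lemma 1.** *Under Conditions 1–3, let the weights $w_i$ satisfy (3). With probability at least $1-8(C+1)D^2/t$,*

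$$\Big|\frac1n\sum_{i=1}^nw_ig(x_i)^2-V(g)\Big|\leqslant\frac12\|g\|^2\qquad\text{for all }g\in\mathcal H.\tag{5}$$

The second lemma bounds the linear terms in the expansion of (1) about $\eta_0$.

**Lemma 2.** *Under Conditions 1 and 2, let $B<\infty$ for some $p\in[1,2]$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$\Big|\frac1n\sum_{i=1}^n\epsilon_ig(x_i)\Big|+\lambda|J(\eta_0,g)|\leqslant M\|g\|\qquad\text{for all }g\in\mathcal H,\tag{6}$$

*where $M=\sigma\{D/(n\delta)\}^{1/2}+B\lambda^{p/2}$.*

Both bounds are uniform in $g$, so they apply to functions that depend on the responses and on the subsample. Together with (2), they yield a finite-sample bound.

**Theorem 1.** *Under Conditions 1–3, let $B<\infty$ for some $p\in[1,2]$. For any $t\in(0,n]$ and $\delta\in(0,1)$, we have $\|\hat\eta_A-\eta_0\|\leqslant7M$ with probability at least*

$$1-\delta-16(C+1)D^2/t-\operatorname{pr}(q<t).$$

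Our main result is Theorem 3 of Ma et al. (2015), with the allocation made explicit.

**Theorem 2.** *Under Conditions 1–3, let $B<\infty$ for some $p\in[1,2]$, and let the allocation be balanced. If $\lambda\to0$ and $n^*\lambda^{2/r}\to\infty$ in probability, then*

$$(V+\lambda J)(\hat\eta_A-\eta_0)=O_p(n^{-1}\lambda^{-1/r}+\lambda^p).$$

*For $\lambda\asymp n^{-r/(pr+1)}$ the right-hand side is $O_p\{n^{-pr/(pr+1)}\}$. The same conclusions hold for any allocation, balanced or not, for which $q\lambda^{2/r}\to\infty$ in probability.*

Taking $K=1$ gives the rate for uniform basis sampling. Taking also $n_1=n$, without replacement, gives the rate for the full smoothing spline. Both of these known results are thus consequences of the argument, and neither is used in it.

## 5. An example with unbalanced allocation

The statement in Ma et al. (2015) does not specify the $n_k$, but some restriction is necessary. Let the predictors be uniform on $[0,1]$, and take $J(\eta)=\int_0^1(\eta')^2$ and $R_J(x,x')=\min(x,x')$. Then $\phi_1=1$, $\phi_\nu(x)=2^{1/2}\cos\{(\nu-1)\pi x\}$ for $\nu\geqslant2$, and $\rho_\nu=\pi^2(\nu-1)^2$, so Conditions 1–3 hold with $r=2$. Let $\eta_0(x)=x^2$, for which $B<\infty$ with $p=1$, and let the errors be uniform on $[-1/8,1/8]$. Choose $\lambda=n^{-2/3}$ and $n^*=\lceil n^{3/4}\rceil$, so that $n^*\lambda^{2/r}\to\infty$.

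Cut the responses at $1/8$, and draw $n^*-1$ points from the lower slice and one from the upper. This is possible with probability tending to one. Since $y_i\leqslant1/8$ forces $x_i\leqslant1/2$, at most one selected point exceeds $1/2$. Every function in $\mathcal H_E$ is therefore linear on $[1/2,3/4]$ or on $[3/4,1]$. On an interval of length $\ell$, the squared $L_2$ distance from $x^2$ to the linear functions is $\ell^5/180$. Hence

$$V(\hat\eta_A-\eta_0)\geqslant4^{-5}/180,$$

and the estimator is inconsistent. The same failure occurs under equal allocation with growing $K$: split the lower slice into $n^*-1$ nonempty intervals and draw one point from every slice.

## Appendix

### *Proof of Lemma 1*

Let $z_i$ be the array with entries $\psi_\nu(x_i)\psi_\mu(x_i)$. Write $\langle\cdot,\cdot\rangle_F$ and $\|\cdot\|_F$ for the inner product and norm of square-summable arrays. Condition 3 gives $E\{\phi_\nu(x_i)^2\phi_\mu(x_i)^2\}\leqslant C+1$, so $E\|z_i\|_F^2\leqslant(C+1)D^2$. The $z_i$ are independent, with common mean $\Gamma=\{V(\psi_\nu,\psi_\mu)\}$, and

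$$\langle z_i,z_j\rangle_F=\Big\{\sum_\nu\psi_\nu(x_i)\psi_\nu(x_j)\Big\}^2\geqslant0.$$

By (3), $\bar z=n^{-1}\sum_iw_iz_i$ also has mean $\Gamma$. Because the inner products are nonnegative, the upper bounds in (3) can be applied term by term. Since $E\langle z_i,z_j\rangle_F=\|\Gamma\|_F^2$ for $i\ne j$, we obtain

$$E\|\bar z-\Gamma\|_F^2=\frac1{n^2}\sum_{i,j}E\{E(w_iw_j\mid\mathcal F)\langle z_i,z_j\rangle_F\}-\|\Gamma\|_F^2\leqslant\frac2tE\|z_1\|_F^2\leqslant\frac{2(C+1)D^2}t.$$

By Markov's inequality, $\|\bar z-\Gamma\|_F\leqslant1/2$ with the stated probability. For $g=\sum_\nu b_\nu\psi_\nu$, the left-hand side of (5) is $|\sum_{\nu,\mu}b_\nu b_\mu(\bar z-\Gamma)_{\nu\mu}|$. By the Cauchy–Schwarz inequality, this is at most $\|\bar z-\Gamma\|_F\|g\|^2$. ∎

### *Proof of Lemma 2*

Expand $g$ in the $\psi_\nu$. By the Cauchy–Schwarz inequality, it suffices to bound the sum of squares of each linear functional over this basis. For the first,

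$$E\sum_\nu\Big\{\frac1n\sum_{i=1}^n\epsilon_i\psi_\nu(x_i)\Big\}^2=\frac{\sigma^2D}n,$$

and Markov's inequality applies. For the second, $u^2/(1+u)\leqslant\min(u,u^2)\leqslant u^p$ for $u\geqslant0$, so

$$\sum_\nu\{\lambda J(\eta_0,\psi_\nu)\}^2=\sum_\nu\frac{(\lambda\rho_\nu)^2}{1+\lambda\rho_\nu}V(\eta_0,\phi_\nu)^2\leqslant B^2\lambda^p.\qquad∎$$

### *Proof of Theorem 1*

With the stated probability, $q\geqslant t$, (6) holds, and (5) holds both for the weights of § 3·2 and for unit weights. The rest of the argument is deterministic.

The weights of § 3·2 vanish for observations that are not selected, while $h=\tilde\eta-\eta_0$ vanishes at those that are. Hence (5) gives $V(h)\leqslant\|h\|^2/2$. By (2) and (6),

$$\tfrac12\|h\|^2\leqslant\lambda J(h)=-\lambda J(\eta_0,h)\leqslant M\|h\|,$$

so $\|h\|\leqslant2M$.

For any $g\in\mathcal H$,

$$\mathrm{PLS}(\eta_0+g)-\mathrm{PLS}(\eta_0)=\Big\{\frac1n\sum_{i=1}^ng(x_i)^2+\lambda J(g)\Big\}-2\Big\{\frac1n\sum_{i=1}^n\epsilon_ig(x_i)-\lambda J(\eta_0,g)\Big\}.$$

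By (5) with unit weights, the first expression in braces lies between $\|g\|^2/2$ and $3\|g\|^2/2$. By (6), the second is at most $M\|g\|$ in absolute value. Put $e=\hat\eta_A-\eta_0$. Since $\tilde\eta\in\mathcal H_E$, we have $\mathrm{PLS}(\hat\eta_A)\leqslant\mathrm{PLS}(\tilde\eta)$, and therefore

$$\tfrac12\|e\|^2-2M\|e\|\leqslant\tfrac32\|h\|^2+2M\|h\|\leqslant10M^2.$$

Thus $(\|e\|-2M)^2\leqslant24M^2$, and $\|e\|\leqslant7M$. ∎

### *Proof of Theorem 2*

Under either set of assumptions, $q\lambda^{2/r}\to\infty$ in probability. Also $q\leqslant n^*\leqslant n$. Fix $T>0$ and take $t=T\lambda^{-2/r}$ in Theorem 1. Then $t\leqslant n$ eventually, and $\operatorname{pr}(q<t)\to0$. By (4), $D^2/t\leqslant c/T$ for a constant $c$ free of $T$, and $M^2=O(n^{-1}\lambda^{-1/r}+\lambda^p)$ for each fixed $\delta$. Taking $T$ large and $\delta$ small proves the first bound. Substituting $\lambda\asymp n^{-r/(pr+1)}$ gives the second. ∎
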